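\documentclass[12pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\parskip=\medskipamount

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sing}{sing}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Len}{Len}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spec}{sp}
\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\theenumi}{\alph{enumi}}

\allowdisplaybreaks[1]

\title[A Criterion for Hausdorff Continuity]{An Exact Criterion and Sharp Rates for the Hausdorff Continuity of Free Convolution Semigroups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\mu$ and $\nu$ be arbitrary Borel probability measures on $\R$, and let $\{\mu_t\}_{t\geq1}$ be the free additive convolution semigroup of $\mu$. We identify a critical time $t_*\in[1,\infty]$ such that the support of $\nu\boxplus\mu_t$ is Hausdorff continuous at every $t>t_*$ and at no $t\in(1,t_*)$, and we compute the length of this path of sets. If the tails of $\mu$ are $O(y^{-2})$, the path is locally Lipschitz for $t>1$. If this bound is relaxed by any factor tending to infinity, every critical time occurs. For centered $\mu$ of finite variance we find the optimal constant, and we extend that estimate to selfadjoint matrix pencils in bounded tracial variables.
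\end{abstract}

\maketitle

\section{Introduction}

Fix two Borel probability measures $\mu$ and $\nu$ on $\R$. We write $\boxplus$ for free additive convolution \cite{V86,BV} and $\{\mu_t\}_{t\geq1}$ for the free convolution semigroup with $\mu_1=\mu$ \cite{NS,BB04}. The Hausdorff distance $d_H$ between nonempty closed sets is allowed to be infinite.

Williams \cite{Wi} proved that $t\mapsto\supp(\mu_t)$ is Hausdorff continuous on $(1,\infty)$ when $\mu$ has compact support. Deng and Zhong \cite{DZ} proved the multiplicative analogue, again for compact support. Neither theorem gives a rate. At a fixed time, supports have been described without compactness assumptions in \cite{Hu,HW,BBH}. Here we determine exactly when the conclusion of Williams holds, and how fast the support moves, allowing also an arbitrary initial law $\nu$.

Let $G_\kappa(z)=\int(z-u)^{-1}d\kappa(u)$ and $F_\kappa=1/G_\kappa$. Put $\lambda_t=\nu\boxplus\mu_t$, let $\theta_t$ be the subordination function with $F_{\lambda_t}=F_{\mu_t}\circ\theta_t$, and define the \textit{velocity}
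$$ v_t(z):=\frac{\theta_t(z)-F_{\lambda_t}(z)}{t}. $$
For $\nu=\delta_0$ this is $(z-F_{\mu_t}(z))/t$. Set
$$ S_t:=\supp(\lambda_t)\quad(t>1),\qquad S_1:=\supp(\lambda_1)\cup\{\text{real poles of }v_1\}. $$
For $\nu=\delta_0$, the points added at $t=1$ are the zeros of $G_\mu$ in $\R\setminus\supp(\mu)$. Proposition \ref{pointwise} shows that $S_1$ is the only possible limit of $S_t$ as $t\downarrow1$.

A \textit{gap} is a component of $\R\setminus S_t$. We will see that $v_t$ is real and nonincreasing on each gap. With $\sup\emptyset=0$, let
\begin{align*}
V_\epsilon(t)&:=\sup\{|v_t(x)|:x\in\R,\ \dist(x,S_t)=\epsilon\},\\
V(t)&:=\sup\{|v_t(a)|:a\text{ is a finite endpoint of a gap}\},
\end{align*}
where $v_t(a)$ means the limit from within the gap in question. The main result needs no assumption on the measures.

\begin{theorem}\label{MainT}
Let $\mu$ and $\nu$ be Borel probability measures on $\R$.
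\begin{enumerate}
\item The family $\{S_t\}$ is right continuous in the Hausdorff metric at $t\geq1$ if and only if
\begin{equation}\label{crit}
V_\epsilon(t)<\infty\quad\text{for every }\epsilon>0 .
\end{equation}
\item Let $t_*\in[1,\infty]$ be the infimum of the times satisfying \eqref{crit}. The family is continuous at every $t>t_*$. At every $t\in(1,t_*)$ it is discontinuous from both sides.
\item For $1\leq s<t$, the length of the path $\{S_r\}_{s\leq r\leq t}$ in the Hausdorff metric is
$$ \Len(s,t)=\int_s^tV(r)\,dr\in[0,\infty]. $$
\end{enumerate}
\end{theorem}

The second theorem locates the threshold in terms of the tails of $\mu$. Its part (b) contains the theorem of Williams.

\begin{theorem}\label{TailT}
\mbox{}
\begin{enumerate}
\item If $\mu$ has mean zero and variance $\sigma^2<\infty$, then for every $\nu$ and $1\leq s\leq t$,
\begin{equation}\label{sharp}
d_H(S_s,S_t)\leq2\sigma\left(\sqrt{t-1}-\sqrt{s-1}\right).
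\end{equation}
Equality holds for $\nu=\delta_0$, $\mu=\frac12(\delta_{-\sigma}+\delta_\sigma)$ and $2\leq s\leq t$.
\item If $\mu(\{|u|\geq y\})=O(y^{-2})$, there is a constant $C$, depending only on $\mu$, such that for every $\nu$ and $1\leq s\leq t$,
$$ d_H(S_s,S_t)\leq C\left(t-s+\sqrt{t-1}-\sqrt{s-1}\right). $$
\item Let $\nu=\delta_0$, let $\tau\in(1,\infty]$, and let $\Phi(y)\to\infty$ as $y\to\infty$. There is a $\mu$ with $t_*=\tau$ and $\mu(\{|u|\geq y\})\leq\Phi(y)y^{-2}$ for all large $y$.
\item Let $\nu=\delta_0$ and $\psi(x)=\sgn(x)\log(1+|x|)$. For every $\mu$, the family $\{\psi(S_t)\}_{t>1}$ is locally Lipschitz in the Hausdorff metric.
\end{enumerate}
\end{theorem}

A nonzero mean $m$ merely translates $S_t$ by $tm$. For a centered free L\'evy process with variance $\sigma^2t$, apply \eqref{sharp} to $\mu_\delta$ and let $\delta\downarrow0$. This gives the bound $2\sigma(\sqrt t-\sqrt s)$ for the supports at times $0<s\leq t$.

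The estimate \eqref{sharp} persists in several variables. Let $\mathcal A$ be a von Neumann algebra with a faithful normal tracial state $\tr$. For $t>1$, let $\mathcal M_t$ be the tracial free product $\mathcal A*\C^2$, where $\C^2$ is generated by a projection $p$ of trace $1/t$. For $x\in\mathcal A$ put $x^{(t)}=tpxp\in p\mathcal M_tp$. By \cite{NS}, the tuple $(x_1^{(t)},\dots,x_d^{(t)})$ realizes the $t$-th free convolution power of the joint law of $(x_1,\dots,x_d)$.

\begin{theorem}\label{MultiT}
Let $x_1,\dots,x_d\in\mathcal A$ be selfadjoint with trace zero. For every selfadjoint noncommutative polynomial $P$ with matrix coefficients, the spectrum of $P(x_1^{(t)},\dots,x_d^{(t)})$ is locally Lipschitz in the Hausdorff metric for $t>1$. If $A_0,\dots,A_d$ are selfadjoint matrices and $X_t=A_0\otimes1+\sum_{i\geq1}A_i\otimes x_i^{(t)}$, then for $1<s\leq t$,
$$ d_H(\spec X_s,\spec X_t)\leq2\Big\|\sum_{i,j\geq1}\tr(x_ix_j)A_iA_j\Big\|^{1/2}\left(\sqrt{t-1}-\sqrt{s-1}\right). $$
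\end{theorem}

The proof in \cite{Wi} follows the absolutely continuous part and the atoms separately. We follow the gaps instead, along the characteristics of Voiculescu's equation \cite{V86}. Describing a support through an inverse subordination function, as in Proposition \ref{char}, is the method of \cite{Bi97,BB05,Hu,HW}. Velocities of regular edges are computed in \cite{AHHM} for algebraic Cauchy transforms. Theorem \ref{MultiT} uses a Fock space model of the kind found in \cite{An,AM}, and we claim no novelty for the model. Continuity without a rate in that theorem can also be deduced from the stability of strong convergence under free products \cite{Sk,Pi}.

\section{Preliminaries}

A \textit{Pick function} is an analytic map $f:\C^+\to\C^+\cup\R$. It has a Nevanlinna representation
$$ f(z)=\alpha+\beta z+\int_\R\frac{1+uz}{u-z}\,d\rho(u) $$
with $\alpha\in\R$, $\beta\geq0$ and $\rho$ finite and positive. Write $\sing(f)=\supp(\rho)$, so that $\sing(-G_\kappa)=\supp(\kappa)$. We use three classical facts, for which see \cite{Do}.
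\begin{itemize}
\item[(N1)] An open interval misses $\sing(f)$ if and only if $\Im f$ tends to $0$ at each of its points. In that case $f$ continues analytically across it, and there $f'(x)=\beta+\int(1+u^2)(u-x)^{-2}d\rho(u)$ is nonnegative and convex.
\item[(N2)] We have $f(z)/z\to\beta$ as $z\to\infty$ nontangentially, or along a real half-line that misses $\sing(f)$.
\item[(N3)] If Pick functions $f_n$ converge pointwise to $f$, then $\rho_n\to\rho$ vaguely. Hence $\dist(x,\sing(f_n))\to0$ for every $x\in\sing(f)$.
\end{itemize}

From free probability we need the next two results. A truncated cone is a set $\{|\Re z|<a\Im z,\ \Im z>b\}$, where $a>0$ is arbitrary and $b$ is large, depending on $a$ and on the measures involved.

\begin{theorem}[\cite{BV}, \cite{BB04}]\label{phi}
The functions $F_\kappa$ of probability measures $\kappa$ are exactly the Pick functions with $\beta=1$. Each is univalent on truncated cones, and $\varphi_\kappa(z):=F_\kappa^{-1}(z)-z$ is defined and $o(z)$ on such cones. There $\varphi_{\kappa\boxplus\kappa'}=\varphi_\kappa+\varphi_{\kappa'}$, and $\varphi_{\mu_t}=t\varphi_\mu$ for $t\geq1$.
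\end{theorem}

\begin{theorem}[\cite{V93}, \cite{Bi98}]\label{subord}
For probability measures $\kappa,\kappa'$ on $\R$ there is a unique Pick function $\theta$ with $\beta=1$ such that $F_{\kappa\boxplus\kappa'}=F_\kappa\circ\theta$.
\end{theorem}

Abbreviate $G_t=G_{\lambda_t}$ and $F_t=F_{\lambda_t}$. Since $\Im F_{\mu_t}(z)\geq\Im z$, we have
\begin{equation}\label{imv}
0\leq-t\,\Im v_t\leq\Im F_t ,
\end{equation}
and $-v_t$ is a Pick function with $\beta=0$. Off $\supp(\lambda_t)$ the zeros of $G_t$ are isolated. By \eqref{imv} and (N1), every point of $\sing(-v_t)\setminus\supp(\lambda_t)$ is such a zero, and is therefore a simple pole of $v_t$ with positive residue.

Finally, for $s,t\geq1$ in either order, define
$$ H_{s,t}(z):=z+(t-s)v_s(z),\qquad d_t(x):=\dist(x,S_t). $$
Note that $d_H(S_s,S_t)=\sup_{x\in\R}|d_s(x)-d_t(x)|$.

\section{Main Results}

Five propositions lead to Theorem \ref{MainT}. Reflecting both $\mu$ and $\nu$ replaces $S_t$ by $-S_t$ and $v_t(x)$ by $-v_t(-x)$, so each statement below has a mirror image.

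\begin{proposition}\label{char}
Let $s,t\geq1$ and $H=H_{s,t}$.
\begin{enumerate}
\item If $z\in\C^+$ and $H(z)\in\C^+$, then
\begin{equation}\label{const}
G_t(H(z))=G_s(z),\qquad v_t(H(z))=v_s(z),\qquad H_{t,s}(H(z))=z .
\end{equation}
\item We have $S_t=\sing(-G_t-v_t)$. In particular, $v_t$ is analytic, real and nonincreasing on each gap.
\item If $x\in\R\setminus S_s$ and $H'(x)>0$, then $H(x)\notin S_t$ and \eqref{const} holds at $x$.
\end{enumerate}
When $t\leq s$, we have $H(\C^+)\subset\C^+$, and $H'\geq1$ on $\R\setminus S_s$.
\end{proposition}

\begin{proof}
(a) The third identity follows from the second. For large $z$ in a cone and any $r\geq1$, Theorems \ref{phi} and \ref{subord} give $\theta_r(z)=F_r(z)+r\varphi_\mu(F_r(z))$. That is, $v_r(z)=\varphi_\mu(F_r(z))$. With $\zeta=F_s(z)$ we have $z=\zeta+\varphi_\nu(\zeta)+s\varphi_\mu(\zeta)$, so
$$ H(z)=\zeta+\varphi_\nu(\zeta)+t\varphi_\mu(\zeta)=F_t^{-1}(\zeta). $$
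This proves \eqref{const} for such $z$. If $t\leq s$, then $\Im H(z)\geq\Im z$, and \eqref{const} extends to $\C^+$ by the identity theorem.

Let $t>s$ and $w=H(z)\in\C^+$. By the case just treated, both $z$ and $H_{t,s}(w)$ are fixed by the self-map $\xi\mapsto w-(t-s)v_s(\xi)$ of $\C^+$. Its range lies in $\{\Im\xi\geq\Im w\}$, so it is not the identity, and it has at most one fixed point by the Schwarz lemma. Thus $z=H_{t,s}(w)$, and \eqref{const} follows from the first case.

(b) We must show that $v_t$ has no pole $x\notin\supp(\lambda_t)$ when $t>1$. If it had one, with residue $c>0$, then
$$ w:=H_{t,1}(x+iy)=i(t-1)c/y+O(1) $$
would tend to $\infty$ nontangentially as $y\downarrow0$. By (a), $v_1(w)/w\to-1/(t-1)$, contrary to (N2). Monotonicity follows from (N1), and gives $H'\geq1$ for $t\leq s$.

(c) The local inverse of $H$ maps the upper half of a small disc about $H(x)$ into $\C^+$, and its diameter into $\R\setminus S_s$. By (a), $G_t=G_s\circ H^{-1}$ and $v_t=v_s\circ H^{-1}$ on the half disc. Now apply (N1).
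\end{proof}

Applying (c) to both $H_{1,t}$ and $H_{t,1}$, we obtain
\begin{equation}\label{gaps}
\R\setminus S_t=H_{1,t}\left(\{x\in\R\setminus S_1:H_{1,t}'(x)>0\}\right).
\end{equation}
The next proposition removes the derivative from the hypothesis. This is what allows us to control gaps by the size of $v_s$ alone.

\begin{proposition}\label{transport}
Let $s,t\geq1$, and let $[p,q]$ be an interval disjoint from $S_s$. If $H_{s,t}(p)<y<H_{s,t}(q)$, then $y\notin S_t$ and $v_t(y)\in v_s([p,q])$.
\end{proposition}

\begin{proof}
Write $H=H_{s,t}$. By Proposition \ref{char}(c), it suffices to find $x\in(p,q)$ with $H(x)=y$ and $H'(x)>0$. This is immediate if $t\leq s$. If $t>s$, then $H'$ is concave on $[p,q]$ by (N1). Hence $\{x\in(p,q):H'(x)>0\}$ is an interval $(p',q')$, which is nonempty because $H(p)<H(q)$. As $H$ is nonincreasing on $[p,p']$ and on $[q',q]$,
$$ H(p')\leq H(p)<y<H(q)\leq H(q'), $$
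and we can take $x\in(p',q')$.
\end{proof}

\begin{proposition}\label{pointwise}
The function $(t,x)\mapsto d_t(x)$ is continuous on $[1,\infty)\times\R$. The function $(t,x)\mapsto v_t(x)$ is continuous on the set where $d_t(x)>0$.
\end{proposition}

\begin{proof}
Each $d_t$ is $1$-Lipschitz, so for the first claim we may fix $x$. If $0<\eta<d_s(x)$, apply Proposition \ref{transport} to $[x-\eta,x+\eta]$. It gives $\liminf_{t\to s}d_t(x)\geq\eta$, and $v_t(y)\in v_s([x-\eta,x+\eta])$ for $(t,y)$ near $(s,x)$. This proves lower semicontinuity of $d$ and continuity of $v$.

The functions $f_t=-G_t-v_t$ map $\C^+$ into itself. Fix $z\in\C^+$. For $t$ near $s$ we have $f_t(H_{s,t}(z))=f_s(z)$, and $H_{s,t}(z)\to z$ as $t\to s$. The Schwarz--Pick lemma gives $f_t(z)\to f_s(z)$. By (N3), $d_t(y)\to0$ for each $y\in S_s$. Therefore $\limsup_{t\to s}d_t(x)\leq d_s(x)$.
\end{proof}

Bounded and unbounded gaps behave differently. Put $R_t=\sup S_t$ and $L_t=\inf S_t$, and for $\epsilon\geq0$ let
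$$ W_\epsilon(t):=\sup\{|v_t(x)|:x\text{ lies in a bounded gap},\ d_t(x)\geq\epsilon\}. $$
Since $v_t$ is monotone on gaps,
\begin{equation}\label{split}
\begin{aligned}
V_\epsilon(t)&=\max\{W_\epsilon(t),\,|v_t(R_t+\epsilon)|,\,|v_t(L_t-\epsilon)|\},\\
V(t)&=\max\{W_0(t),\,|v_t(R_t+)|,\,|v_t(L_t-)|\},
\end{aligned}
\end{equation}
where a term is omitted if $R_t$ or $L_t$ is infinite. In particular, $V_\epsilon(t)\to V(t)$ as $\epsilon\downarrow0$.

\begin{proposition}\label{monotone}
\mbox{}
\begin{enumerate}
\item If $R_t$ is finite for one $t$, then it is finite and continuous on $[1,\infty)$. In that case $e(t):=v_t(R_t+)$ is finite and nonincreasing on $(1,\infty)$, and $dR_t/dt=e(t)$ almost everywhere.
\item If $t\leq s$ and $x\in\R\setminus S_s$, then $d_t(H_{s,t}(x))\geq d_s(x)$.
\item For each $\epsilon\geq0$, the function $W_\epsilon$ is nonincreasing on $[1,\infty)$.
\end{enumerate}
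\end{proposition}

\begin{proof}
For $t\leq s$, the map $H_{s,t}$ has derivative at least $1$ and carries each gap of $S_s$ into a gap of $S_t$. This proves (b).

Suppose that $R_s<p<\infty$, and let $t\geq1$ be arbitrary. By (N2), $H_{s,t}(q)\to\infty$ as $q\to\infty$, so Proposition \ref{transport} gives
\begin{equation}\label{tangent}
R_t\leq H_{s,t}(p)=p+(t-s)v_s(p).
\end{equation}
Thus $R$ is finite and upper semicontinuous. It is lower semicontinuous by Proposition \ref{pointwise}. For $t\leq s$, the map $H_{s,t}$ carries $(R_s,\infty)$ into $(R_t,\infty)$ and preserves velocities. Since $e$ is the supremum of the velocity on this gap, $e(s)\leq e(t)$. Taking $t=1$ in \eqref{tangent} gives $(s-1)v_s(p)\leq p-R_1$, so $e(s)$ is finite for $s>1$. Letting $p\downarrow R_s$, we get $R_t\leq R_s+(t-s)e(s)$ for all $s,t>1$. Hence $R$ is concave, with derivative $e$ wherever it is differentiable. This proves (a).

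For (c), let $t\leq s$, let $x$ lie in a bounded gap of $S_s$, and put $y=H_{s,t}(x)$. If $y>R_t$, then \eqref{tangent} with $s$ and $t$ interchanged gives $R_s\leq H_{t,s}(y)=x$, which is false. Likewise $y<L_t$ is impossible. So $y$ lies in a bounded gap of $S_t$, with $d_t(y)\geq d_s(x)$ and $v_t(y)=v_s(x)$.
\end{proof}

\begin{proposition}\label{upper}
For distinct $s,t\geq1$ and $\epsilon>0$,
\begin{align}
d_H(S_s,S_t)&\leq\epsilon+|t-s|\max\{V_\epsilon(s),V_\epsilon(t)\},\label{up1}\\
d_H(S_s,S_t)&\leq|t-s|\max\{V(s),V(t)\}.\label{up2}
\end{align}
\end{proposition}

\begin{proof}
Let $\eta=\epsilon+|t-s|V_\epsilon(s)$. Suppose that $d_s(x)>\eta$, and let $(a,b)$ be the gap containing $x$. Apply Proposition \ref{transport} with $p=a+\epsilon$ and $q=b-\epsilon$. If an endpoint is infinite, let $p\to-\infty$ or $q\to\infty$ instead, using (N2). We find that $S_t$ misses $(a+\eta,b-\eta)$. Thus $d_t\geq d_s-\eta$ on all of $\R$. Interchanging $s$ and $t$ gives \eqref{up1}, and letting $\epsilon\downarrow0$ gives \eqref{up2}.
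\end{proof}

\begin{proof}[Proof of Theorem \ref{MainT}]
Suppose that \eqref{crit} holds at $t$. By \eqref{split} and Propositions \ref{pointwise} and \ref{monotone}, each $V_\epsilon$ is bounded on compact subsets of $[t,\infty)$. So \eqref{crit} holds at all later times, and by \eqref{up1} the family $\{S_r\}_{r\geq t}$ is continuous.

Suppose that \eqref{crit} fails at $t$. By \eqref{split}, $W_\epsilon(t)=\infty$ for some $\epsilon>0$. After a reflection, if necessary, there are bounded gaps $(a_n,b_n)$ of length at least $2\epsilon$ such that
$$ x_n:=a_n+\epsilon,\qquad 0<c_n:=v_t(x_n)\to\infty . $$

If $t>1$, then $s_n=t-\epsilon/c_n\geq1$ for large $n$, and $H_{t,s_n}(x_n)=a_n$. Proposition \ref{monotone}(b) gives $d_{s_n}(a_n)\geq\epsilon$, while $d_t(a_n)=0$. So the family is not left continuous at $t$.

Next, for any $t\geq1$, we claim that $x_n\in S_r$ for some $r\in[t,t+\epsilon/c_n]$. If not, $w(r):=H_{r,t}(x_n)$ is continuous on this interval by Proposition \ref{pointwise}. It avoids $S_t$ and starts at $x_n$, so it stays in $(a_n,b_n)$. Moreover, by \eqref{const},
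\begin{equation}\label{foot}
x_n-w(r)=(r-t)\,v_t(w(r)).
\end{equation}
Since $c_n>0$, this shows that $w(r)\neq x_n$ for $r>t$, and that $w(r)<x_n$ for $r$ slightly larger than $t$. Hence $w(r)<x_n$, and so $v_t(w(r))\geq c_n$, for all $r>t$ in the interval. At $r=t+\epsilon/c_n$, \eqref{foot} gives $w(r)\leq a_n$, a contradiction. The claim follows. As $d_t(x_n)=\epsilon$, the family is not right continuous at $t$. This proves (a) and (b).

We turn to (c), noting that $V$ is measurable by \eqref{split} and Proposition \ref{monotone}. We first show that
\begin{equation}\label{integral}
d_H(S_s,S_t)\leq\int_s^tV(r)\,dr .
\end{equation}
We may assume that the integral is finite. Then $W_0$, being nonincreasing, is finite on $(s,t]$. On $[s',t]$, where $s<s'<t$, the function $V$ is thus a maximum of absolute values of at most three bounded monotone functions, so it is Riemann integrable. Summing \eqref{up2} over finer and finer partitions proves \eqref{integral} with $s'$ in place of $s$. Since $d_{s'}\to d_s$ pointwise as $s'\downarrow s$, \eqref{integral} follows. Applying it on subintervals gives $\Len(s,t)\leq\int_s^tV$.

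For the reverse inequality, assume that $\Len(s,t)<\infty$. The nondecreasing function $r\mapsto\Len(s,r)$ is differentiable almost everywhere, and the integral of its derivative is at most $\Len(s,t)$. This derivative is at least
$$ D(r):=\liminf_{\delta\downarrow0}\delta^{-1}d_H(S_{r-\delta},S_r). $$
It therefore suffices to show that $D\geq V$ almost everywhere.

Let $r>1$, let $x$ lie in a bounded gap $(a,b)$ of $S_r$, and suppose that $c=v_r(x)>0$. Since $v_r\geq c$ on $(a,x]$, the image of this interval under $H_{r,r-\delta}$ contains $(a-\delta c,x-\delta c]$. The image misses $S_{r-\delta}$. Hence $d_{r-\delta}(a)\geq\delta c$ for small $\delta$, and $D(r)\geq c$. The case $c<0$ is the mirror image, so $D(r)\geq W_0(r)$.

If $R$ is finite, then $d_H(S_{r-\delta},S_r)\geq|R_{r-\delta}-R_r|$. By Proposition \ref{monotone}(a), $D(r)\geq|v_r(R_r+)|$ almost everywhere. The same applies to $L$, and \eqref{split} finishes the proof.
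\end{proof}

To apply the theorem we need bounds on the velocity. For $t>1$ put $T=t/(t-1)$ and
$$ h(w):=w-F_\mu(w),\qquad\Omega_t:=\{w\in\C^+:\Im F_\mu(w)\leq T\,\Im w\}. $$
Fix $y_0>0$ with $\mu([-y_0,y_0])\geq1/2$.

\begin{proposition}\label{speed}
For $t>1$ and every $\nu$, we have $v_t(\C^+)\subset h(\Omega_t)$. Let $w\in\Omega_t$. If $|w|\leq y_0$, then $|h(w)|\leq4\sqrt T\,y_0$. If $|w|\geq y_0$, then
\begin{equation}\label{hbound}
\frac{|h(w)|}{\sqrt T}\leq6\int_\R\min\{|u|,|w|\}\,d\mu(u)+2|w|\,\mu(\{|u|>|w|/2\})^{1/2}.
\end{equation}
If $\mu$ has mean zero and variance $\sigma^2$, then $|h(w)|\leq\sigma/\sqrt{t-1}$.
\end{proposition}

\begin{proof}
First let $\nu=\delta_0$, so that $v_1=h$. For $z\in\C^+$, the point $w=H_{t,1}(z)$ satisfies $v_t(z)=h(w)$ and $z=tw-(t-1)F_\mu(w)$. Since $\Im z>0$, we have $w\in\Omega_t$. For general $\nu$, the velocity is this function composed with $\theta_t$, so the first claim holds.

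For $w\in\Omega_t$, let $f(u)=F_\mu(w)/(w-u)$. Direct computation gives
$$ \int f\,d\mu=1,\qquad\int|f|^2d\mu=\frac{\Im F_\mu(w)}{\Im w}\leq T,\qquad\int uf(u)\,d\mu(u)=h(w). $$
In the centered case, $h(w)=\int u(f(u)-1)\,d\mu(u)$ and $\int|f-1|^2d\mu\leq1/(t-1)$. The last claim follows from the Cauchy--Schwarz inequality.

In general, restricting $\int|f|^2d\mu$ to $[-y_0,y_0]$ gives $|F_\mu(w)|\leq\sqrt{2T}(|w|+y_0)$. This settles the case $|w|\leq y_0$. For $|w|\geq y_0$ it gives $|F_\mu(w)|\leq3\sqrt T|w|$. Let $E=\{u:|w|/2<|u|<2|w|\}$. Off $E$ we have $|w-u|\geq\frac12\max\{|u|,|w|\}$, so $|uf(u)|\leq6\sqrt T\min\{|u|,|w|\}$. On $E$, the Cauchy--Schwarz inequality gives $\int_E|uf(u)|\,d\mu(u)\leq2|w|\sqrt{T\mu(E)}$. Adding the two contributions proves \eqref{hbound}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TailT}]
Bounds for $v_t$ on $\C^+$ pass to the gaps by continuity.

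(a) Proposition \ref{speed} gives $V(r)\leq\sigma/\sqrt{r-1}$, and \eqref{sharp} follows from \eqref{integral}. For the Bernoulli law, $h(w)=\sigma^2/w$ and $S_1=\{0,\pm\sigma\}$. By \eqref{gaps}, $S_t=[-2\sigma\sqrt{t-1},2\sigma\sqrt{t-1}]$ for $t\geq2$, which gives equality.

(b) The tail condition implies that $\int|u|\,d\mu<\infty$ and that the right side of \eqref{hbound} is bounded. Hence
$$ V(r)\leq C'\sqrt{r/(r-1)}\leq C'\left(1+(r-1)^{-1/2}\right), $$
with $C'$ depending only on $\mu$. Now use \eqref{integral}.

(c) Choose $y_1\geq4$ and $y_{n+1}\geq4y_n$ so that $\Phi(y)\geq n^3$ for $y\geq y_n$. Let
$$ I_n=(y_n-n,y_n+n)\subset[3y_n/4,5y_n/4]. $$
Put $c_n=1/(2\tau-2)$ if $\tau<\infty$, and $c_n=n^{-1/2}$ if $\tau=\infty$. Define
$$ \gamma:=e^{-|u|}1_{\R\setminus\bigcup I_n}(u)\,du+\sum_{n\geq1}c_nn^2\left(\delta_{y_n-n}+\delta_{y_n+n}\right). $$
Then $\int(1+|u|)^{-1}d\gamma(u)<\infty$. By Theorem \ref{phi} there is a probability measure $\mu$ with
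$$ v_1(z)=h(z)=\int_\R\frac{d\gamma(u)}{z-u}. $$
We have $S_1\supset\supp(\gamma)=\R\setminus\bigcup I_n$. By Proposition \ref{monotone}(a), all gaps are bounded at all times.

For $x=y_n+n\xi$ with $|\xi|<1$, write
\begin{align*}
h(x)&=c_nn\left(\frac1{\xi+1}+\frac1{\xi-1}\right)+h_n(x),\\
-h'(x)&=c_n\left(\frac1{(\xi+1)^2}+\frac1{(\xi-1)^2}\right)-h_n'(x),
\end{align*}
where $h_n$ is the contribution of the rest of $\gamma$. Then $h_n'\leq0$. Also $h_n$ and $h_n'$ tend to $0$ uniformly on $|\xi|\leq1/2$. Indeed, the absolutely continuous part of $\gamma$ has mass at most $2$ and lies at distance at least $n/2$ from $x$. The atoms of index $k\neq n$ lie at distance at least $\frac14\max\{y_k,y_n\}$, and $\sum_kk^2/\max\{y_k,y_n\}\to0$.

If $t\geq\tau$, then $-h'\geq2c_n\geq1/(t-1)$ on each $I_n$. By \eqref{gaps}, $S_t=\R$, so \eqref{crit} holds.

If $1<t<\tau$, then $\lim_n2(t-1)c_n<1$. So there are $\eta\in(0,1/4)$ and $b>0$ such that $H_{1,t}'\geq b$ on $|\xi|\leq2\eta$ for all large $n$. On this interval $h=O(n)$, so $F_\mu(x)=x-h(x)$ is real and nonzero, and the interval misses $S_1$. By Proposition \ref{char}(c), the points $z_n=H_{1,t}(y_n+n\eta)$ satisfy
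$$ d_t(z_n)\geq b\eta n,\qquad|v_t(z_n)|=\frac{2\eta\,c_nn}{1-\eta^2}+o(1)\to\infty . $$
Thus $W_1(t)=\infty$. So \eqref{crit} fails at $t$, and hence at all earlier times. This shows that $t_*=\tau$.

It remains to estimate the tails. Since $h(iy)$ is bounded for $y\geq1$, we have $iyG_\mu(iy)=1+h(iy)/(iy)+O(y^{-2})$ as $y\to\infty$. Taking real parts,
$$ \int\frac{u^2\,d\mu(u)}{u^2+y^2}=\int\frac{d\gamma(u)}{u^2+y^2}+O(y^{-2}). $$
Subtract this from four times the same relation at $2y$. The result is
$$ \int u^2k_y\,d\mu=\int k_y\,d\gamma+O(y^{-2}),\qquad k_y(u):=\frac{3u^2}{(u^2+y^2)(u^2+4y^2)}. $$
Now $u^2k_y(u)\geq3/10$ for $|u|\geq y$, and $y^2k_y(u)\leq3\min\{u^2/y^2,y^2/u^2\}$. For $y_N\leq y<y_{N+1}$ we obtain, with $C$ independent of $y$,
$$ y^2\mu(\{|u|\geq y\})\leq C\Big(1+\sum_{n\leq N}n^216^{n-N}+\sum_{n>N}n^216^{N+1-n}\Big)=O(N^2). $$
For large $y$ this is at most $N^3\leq\Phi(y)$.

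(d) Let $1<t_0<t_1$. For any $\mu$, the right side of \eqref{hbound} is $o(|w|)$ by dominated convergence. Hence $|h(w)|\leq C+|w|/(2t_1)$ on $\Omega_{t_0}$ for some $C$. For $t\in[t_0,t_1]$ and $z\in\C^+$, we have $v_t(z)=h(w)$ with $w=z-(t-1)v_t(z)\in\Omega_t\subset\Omega_{t_0}$. Therefore $|v_t(z)|\leq C+|z|/2+|v_t(z)|/2$, and
$$ |v_t(z)|\leq M(1+|z|) $$
with $M$ independent of $t\in[t_0,t_1]$.

Let $s,t\in[t_0,t_1]$ with $\delta:=M|t-s|\leq1/2$. Since $\psi'(x)=1/(1+|x|)$, we get $|\psi(H_{s,t}(x))-\psi(x)|\leq2\delta$ for real $x\notin S_s$. By Proposition \ref{transport}, if $[a,b]$ misses $\psi(S_s)$, then $(a+2\delta,b-2\delta)$ misses $\psi(S_t)$. The same holds with $s$ and $t$ interchanged, so $d_H(\psi(S_s),\psi(S_t))\leq2M|t-s|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{MultiT}]
We represent all the algebras $p\mathcal M_tp$ faithfully on one Hilbert space. Write $a^\circ=a-\tr(a)$ and $\mathcal A^\circ=\ker\tr$. Let $\mathcal F$ be the full Fock space over $L^2(\mathcal A)\ominus\C1$, with vacuum $\xi_0$. The selfadjoint element $g=(tp-1)/\sqrt{t-1}$ satisfies
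$$ \tr(g)=0,\quad\tr(g^2)=1,\quad tp=1+\sqrt{t-1}\,g,\quad pg=gp=\sqrt{t-1}\,p . $$
Define $J_t:\mathcal F\to L^2(p\mathcal M_tp,\,t\tr)$ by
$$ J_t\xi_0=p,\qquad J_t(a_1\otimes\cdots\otimes a_n)=\sqrt t\;pa_1ga_2\cdots ga_np\quad(a_k\in\mathcal A^\circ). $$
Expanding the two outer copies of $p$ writes $pa_1g\cdots ga_np$ as a combination of four alternating centered words. By freeness, these elements are orthogonal to $p$ and are mutually orthogonal for different $n$. For equal $n$, their inner product with respect to $\tr$ is $\tr(p)^2\prod_k\langle a_k,a_k'\rangle$. So $J_t$ is isometric. It is onto, because $1$ and the alternating words in $g$ and $\mathcal A^\circ$ are total in $L^2(\mathcal M_t)$, and $pg=gp$ is a multiple of $p$. Thus $\pi_t(y)=J_t^*yJ_t$, with $y$ acting by left multiplication, is a faithful unital representation of $p\mathcal M_tp$. It preserves spectra, also after tensoring with matrices.

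Let $x\in\mathcal A^\circ$ be selfadjoint. Then $x^{(t)}p=\sqrt t\,J_tx$, and
\begin{align*}
x^{(t)}\,pa_1g\cdots ga_np={}&\sqrt{t-1}\;pxga_1g\cdots ga_np+p(xa_1)^\circ g\cdots ga_np\\
&+\tr(xa_1)\,pga_2\cdots ga_np .
\end{align*}
The last term is to be read as $\tr(xa_1)p$ if $n=1$. For $n\geq2$ it equals $\sqrt{t-1}\,\tr(xa_1)\,pa_2\cdots ga_np$. Consequently
\begin{equation}\label{model}
\pi_t(x^{(t)})=\ell(x)Q_t+Q_t\ell(x)^*+\Lambda(x).
\end{equation}
Here $\ell(x)$ is the left creation operator, and $Q_t$ acts as $\sqrt t$ on $\xi_0$ and as $\sqrt{t-1}$ on $\xi_0^\perp$. The bounded operator $\Lambda(x)$ annihilates $\xi_0$ and replaces the first tensor factor $a_1$ by $(xa_1)^\circ$.

Only $Q_t$ depends on $t$, and $\|Q_t-Q_s\|\leq\sqrt{t-1}-\sqrt{s-1}$ for $1<s\leq t$. Hence every matrix polynomial in the operators \eqref{model} is locally Lipschitz in norm. For bounded selfadjoint operators, $d_H(\spec X,\spec Y)\leq\|X-Y\|$. This proves the first assertion.

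For the second, let $K=\sum_{i\geq1}A_i\otimes\ell(x_i)$ and $\Delta=1\otimes(Q_t-Q_s)$. By \eqref{model}, the images of $X_t$ and $X_s$ differ by $K\Delta+\Delta K^*$, which has norm at most $2\|K\|\|\Delta\|$. Since $K^*K=\sum_{i,j}\tr(x_ix_j)A_iA_j\otimes1$, the bound follows.
\end{proof}

\section{Conclusion}

By Proposition \ref{pointwise}, Hausdorff continuity for $t>1$ can fail only at infinity. Theorem \ref{MainT} identifies the obstruction as gaps whose widths are bounded below and whose speeds are unbounded. At a finite critical time $t_*>1$, right continuity is decided by \eqref{crit}. That condition is also necessary for left continuity, but we do not give a criterion for left continuity at this one time. It is natural to ask for analogues of Theorems \ref{MainT} and \ref{TailT} for the multiplicative semigroups of \cite{DZ}, and for an analogue of Theorem \ref{MultiT} for nonselfadjoint polynomials.

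\end{document}
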